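# A Short Proof of the Classification of Strings by the Derived Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derived kernel is a similarity measure built by alternating filtering and pooling. Bouvrie, Poggio, Rosasco, Smale, and Wibisono determined the pairs of strings that it fails to distinguish. If the patch size grows by at most $\ell$ per layer and the first patch has size at least $3\ell+2$, then two distinct strings are identified exactly when they are shifts of one pattern of period at most $\ell+1$. Their proof combines a form of the Fine–Wilf theorem with a nested case analysis. In this paper we replace both by a single pigeonhole argument, of the kind introduced by Morse and Hedlund. The proof is self-contained, and it requires only that the first patch have size at least $2\ell+1$. We also give a proof, a few lines long, of the range compression theorem for normalized kernels due to the same authors.

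**Contents**

1 Introduction
2 The Framework of Hierarchical Architectures
3 Equivalence Classes of the Derived Kernel
4 Range Compression
5 Conclusions and Open Questions
A Appendix: Equivalence Classes of the Derived Kernel
B Appendix: Range Compression
References

## 1 Introduction

Each pooling step in a hierarchical architecture discards information about where a pattern occurs. It is natural to ask which inputs have become indistinguishable by the time the last layer is reached. For strings, Bouvrie et al. [2] answered this question exactly. The aim of this paper is to derive their answer from an elementary count.

### 1.1 Background and Motivation

Smale et al. [9] introduced the neural response and the derived kernel as a mathematical model of hierarchical processing in the visual cortex. They showed that when the patch sizes are $1,2,\dots,n$, the kernel determines a string up to reversal and checkerboard patterns. Bouvrie et al. [2, Theorem 5.13] allowed arbitrary jumps in the patch sizes, and found that only shifted periodic patterns are identified once the first patch is large enough. As reported in [2], Wibisono [11] treated smaller first patches by exhaustive case analysis when the largest jump is 1 or 2.

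The proof in [2] works from the two ends of a pair of equivalent strings. It shows that at each end the strings either agree or are both periodic, and then examines the four resulting combinations. Several different periods can appear, and they are reconciled by repeated use of a weak form of the theorem of Fine and Wilf [5], which is proved there through the Euclidean algorithm.

The closest related result comes from combinatorics on words. Tan and Shallit [10, Theorem 15] characterized the pairs of words of length less than $2p$ that have the same substrings of length $p$. This amounts to the case of two layers. Their proof is an induction on the length with several cases, and it uses the Fine–Wilf theorem together with results of Carpi and de Luca [3]. With more layers there is a further difficulty, because the substrings are known only up to the equivalence created by the layers below.

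Our tool is the counting argument behind the theorem of Morse and Hedlund [6] that an infinite word with at most $s$ substrings of length $s$ is eventually periodic (see [1, Theorem 1.3] for an exposition). That argument is classical. Our contribution is to observe that it applies directly to the set of templates on which the neural response is maximal, and that this settles the problem for any number of layers.

### 1.2 Contributions and Organization of this Paper

The report [2] contains several independent results and does not designate one as principal. We take its main theorem to be the classification of strings, which has the longest proof. We also treat range compression for normalized kernels, which is the basic case of its first headline result. Section 2 fixes the notation. Statements appear in the main text and complete proofs in the appendices, and no proof relies on an outside result.

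**Section 3 – Equivalence classes of the derived kernel.** We prove Theorem 5.13 of [2] with the hypothesis $|v_1|\ge 3\ell+2$ weakened to $|v_1|\ge 2\ell+1$. The proof never has to combine two periods. It also yields the theorem of Tan and Shallit.

**Section 4 – Range compression.** We prove Theorem 3.6 of [2] by expanding one inner product, in place of an optimization over a hypercube. The inequality involved is due to Pólya and Szegő [7], and the way of proving it is that of Diaz and Metcalf [4].

## 2 The Framework of Hierarchical Architectures

We recall the definitions from [2, 9]. An architecture has nested patches $v_1\subseteq v_2\subseteq\cdots$, a space $\mathrm{Im}(v_m)$ of functions on each patch, and nonempty finite sets $H_m$ of transformations $h\colon v_m\to v_{m+1}$. We require that $f\circ h\in \mathrm{Im}(v_m)$ whenever $f\in\mathrm{Im}(v_{m+1})$ and $h\in H_m$.

We are also given a kernel $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ on square summable sequences, a pooling function $\Psi$ that sends finite lists of numbers to numbers, and an initial feature map $N_1$ on $\mathrm{Im}(v_1)$.

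**Definition 2.1** (Neural response and derived kernel). *The derived kernel and the neural response are determined recursively by*

$$K_m(f,g)=K\big(N_m(f),N_m(g)\big),\qquad N_{m+1}(f)(\tau)=\Psi\Big(\big(\langle\Phi(N_m(f\circ h)),\tau\rangle\big)_{h\in H_m}\Big).$$

*Here $\tau$ ranges over a family $\mathcal T_m$ of templates, which lie in the closed linear span of $\{\Phi(N_m(t))\mid t\in\mathrm{Im}(v_m)\}$.*

In both theorems below the template families are finite and nonempty. For $x\neq0$ we write $\widehat x=x/\|x\|$.

## 3 Equivalence Classes of the Derived Kernel

### 3.1 Setting and Preliminaries

The setting is that of [2, Section 5.3]. Let $S$ be a finite alphabet, let $|v_1|<\dots<|v_n|$, and let $\mathrm{Im}(v_m)=S^{|v_m|}$. The architecture uses max pooling, the normalized inner product kernel, all translations, and one template $\widehat N_m(t)$ for every string $t\in\mathrm{Im}(v_m)$.

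Explicitly, put $q=|v_{m+1}|-|v_m|$. The *windows* $f_0,\dots,f_q$ of $f\in\mathrm{Im}(v_{m+1})$ are its blocks of $|v_m|$ consecutive letters, listed from left to right. Definition 2.1 becomes

$$K_m(u,w)=\big\langle \widehat N_m(u),\widehat N_m(w)\big\rangle,\qquad N_{m+1}(f)(t)=\max_{0\le i\le q}K_m(f_i,t). \tag{1}$$

In particular, $K_m(u,w)\le1$, with equality exactly when $\widehat N_m(u)=\widehat N_m(w)$. The initial kernel is assumed to be *fully discriminative*, meaning that $K_1(u,w)=1$ only when $u=w$.

A string $f$ is *$k$-periodic* if $f(i)=f(i+k)$ wherever both sides are defined. The same definition applies to a *sequence*, by which we mean a map $X\colon\mathbb Z\to S$. Periods need not be minimal, and a *substring* always consists of consecutive letters.

For two strings of the same length, at least $2k-1$, we write $f\overset{(k)}{\sim}g$ if both are $k$-periodic and, for some $1\le j\le k-1$, we have $g(i)=f(i+j)$ for all $1\le i\le k$. When $f\ne g$, this says exactly that $f$ and $g$ are substrings of one $k$-periodic sequence. Indeed, in one direction we extend $f$ periodically, and in the other we take $j$ to be the difference of the starting positions modulo $k$.

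### 3.2 The Classification Theorem

**Theorem 3.1.** *Consider an architecture as above with $n\ge2$ layers, and let*

$$\ell=\max_{1\le m<n}\big(|v_{m+1}|-|v_m|\big).$$

*Suppose that $|v_1|\ge2\ell+1$. Then for all $f,g\in\mathrm{Im}(v_n)$,*

$$K_n(f,g)=1\quad\Longleftrightarrow\quad f=g\ \text{ or }\ f\overset{(k)}{\sim}g\ \text{ for some }2\le k\le\ell+1 .$$

Since $3\ell+2>2\ell+1$, this contains Theorem 5.13 of [2].

The proof is given in Appendix A, and its idea is as follows. Two equivalent strings respond maximally to the same set $\Lambda$ of templates. If the strings are distinct, then, after a possible reversal, every member of $\Lambda$ can be advanced by one letter without leaving $\Lambda$. But $\Lambda$ has too few substrings for there ever to be a choice of letter. This forces $\Lambda$ to be a single cycle, and both strings are read off that cycle.

### 3.3 Discussion

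We keep two ingredients of the proof in [2]. One is the induction over layers. The other is the observation that max pooling records which windows are present (Proposition 5.4 and Step 1 of Lemma D.5 there, building on [9]), which we prove as Lemma A.1. The periodicity lemma and the case analysis, which make up the rest of Lemmas D.4–D.6 of [2], are replaced by one application of the pigeonhole principle.

**Remark 3.2** (Two layers). The size of $v_1$ enters the induction only through inequality (6) below. For $n=2$ that inequality requires just $|v_1|\ge\ell+1$. The proof therefore shows that, for $p>q$, two distinct strings of length $p+q$ have the same substrings of length $p$ if and only if they lie in one sequence of period at most $q+1$. This is the theorem of Tan and Shallit [10, Theorem 15], who express the conclusion in terms of conjugate roots.

## 4 Range Compression

### 4.1 Setting and Preliminaries

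We return to the general framework of Section 2, under the hypotheses of [2, Theorem 3.6].

- **Nonnegativity.** All neural responses and derived kernels take nonnegative values.
- **Convex templates.** Each of the finitely many templates in $\mathcal T_m$ is a convex combination of vectors $\Phi(N_m(t))$ with $t\in\mathrm{Im}(v_m)$.
- **Strongly bounded pooling.** There are constants $C_d>0$ and a non-decreasing concave function $\zeta\colon[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that
$$C_d\,\zeta(\min_i\alpha_i)\le\Psi(\alpha)\le C_d\,\zeta(\max_i\alpha_i)\quad\text{for all }\alpha\in[0,\infty)^d .$$
- **Normalized kernel.** We have $K(x,x)=1$, and $\|\Phi(x)-\Phi(y)\|\le\|\widehat x-\widehat y\|$ for all nonzero $x,y$.

The largest value of $K_m$ is then 1, so its *dynamic range* is $\delta(K_m)=\inf_{f,g}K_m(f,g)$.

### 4.2 The Compression Theorem

**Theorem 4.1** (Theorem 3.6 in [2]). *Under these hypotheses, every layer $m$ satisfies*

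$$\delta(K_{m+1})\ge\frac{2\delta(K_m)}{1+\delta(K_m)^2}. \tag{2}$$

*Consequently, if $\delta(K_m)>0$ for some $m$, then $\delta(K_n)\to1$ as $n\to\infty$.*

The proof in Appendix B obtains the convergence from the explicit estimate

$$1-\delta(K_{m+j})\le\big(1-\delta(K_m)\big)^{2^j}\quad\text{for } j\ge0. \tag{3}$$

## 5 Conclusions and Open Questions

**Conclusions.** The classification of strings by the derived kernel follows from counting the substrings of the maximally responding templates, and this count also lowers the required size of the first patch. Range compression for normalized kernels follows from a classical reverse Cauchy–Schwarz inequality.

**Open questions.** We leave two questions unanswered.

- *Size of the first patch.* Does $|v_1|\ge\ell+1$ suffice in Theorem 3.1? It does for two layers by Remark 3.2. It also does for $\ell\le2$ by the results of [11], which are stronger than our bound in those two cases. The condition $|v_1|\ge\ell$ does not suffice: as noted in [10], the strings $010110$ and $011010$ have the same substrings of length 3, and both have least period 5.
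- *Images.* Is there a counting argument that describes the equivalence classes of two-dimensional arrays?

## A Appendix: Equivalence Classes of the Derived Kernel

### A.1 Setting and Preliminaries

For a string or sequence $x$, let $F_s(x)$ be the set of its substrings of length $s$. For a set $\Lambda$ of strings, let $F_s(\Lambda)=\bigcup_{u\in\Lambda}F_s(u)$. If a sequence $X$ has period at most $r+1$, then any $r+1$ consecutive starting positions cover a full period. Hence

$$F_s(u)=F_s(X)\quad\text{for every }u\in F_{s+r}(X). \tag{4}$$

We begin by describing what max pooling retains. For $f\in\mathrm{Im}(v_{m+1})$, let

$$\Lambda(f)=\{u\in\mathrm{Im}(v_m)\mid K_m(f_i,u)=1\text{ for some window }f_i\text{ of }f\}.$$

**Lemma A.1.** *We have $K_{m+1}(f,g)=1$ if and only if $\Lambda(f)=\Lambda(g)$.*

*Proof.* By (1), $\Lambda(f)$ is the set on which $N_{m+1}(f)$ attains its maximum value, namely 1. If $K_{m+1}(f,g)=1$, then the two responses are positive multiples of each other, so they attain their maxima on the same set.

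Conversely, $\Lambda(f)$ consists of the strings that have the same normalized response as some window of $f$. Thus $N_{m+1}(f)(t)=\max_{u\in\Lambda(f)}K_m(u,t)$, which depends only on $\Lambda(f)$. □

A *successor* of a string is obtained by deleting its first letter and appending a letter at the end. This is the adjacency relation of the de Bruijn graph, and of the graphs of Rauzy [8]. The next lemma is the counting argument of Morse and Hedlund [6].

**Lemma A.2.** *Let $\Lambda$ be a nonempty set of strings of length $p$, each of which has a successor in $\Lambda$. If $|F_s(\Lambda)|\le s$ for some $1\le s\le p$, then each member of $\Lambda$ has exactly one successor in $\Lambda$.*

*Proof.* For $0\le j<p$, deleting the last letter maps $F_{j+1}(\Lambda)$ onto $F_j(\Lambda)$. Indeed, a substring of length $j$ of $u\in\Lambda$ is followed by a letter either in $u$ or, if it is a suffix of $u$, in a successor of $u$. Therefore

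$$1=|F_0(\Lambda)|\le|F_1(\Lambda)|\le\dots\le|F_s(\Lambda)|\le s .$$

Two consecutive terms among these $s+1$ integers are equal, so the deletion map is a bijection for some $j<s$. The last $j$ letters of $u\in\Lambda$ then determine the letter appended in any successor of $u$ in $\Lambda$. □

### A.2 The Classification Theorem

*Proof of Theorem 3.1.* Let $\ell_m$ be the largest jump between consecutive patch sizes among $|v_1|,\dots,|v_m|$, with $\ell_1=0$. We prove the following claim by induction on $m$. The case $m=n$ is the theorem.

> Two distinct strings $f,g\in\mathrm{Im}(v_m)$ satisfy $K_m(f,g)=1$ if and only if they are substrings of one sequence of period at most $\ell_m+1$.

For $m=1$, neither condition can hold. Assume the claim at layer $m$, and put $p=|v_m|$, $q=|v_{m+1}|-p$, and $r=\ell_m$, so that $\ell_{m+1}=\max(q,r)$. The induction hypothesis says that for $f\in\mathrm{Im}(v_{m+1})$,

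$$\Lambda(f)=F_p(f)\ \cup\bigcup_{X\in\mathcal X(f)}F_p(X), \tag{5}$$

where $\mathcal X(f)$ is the set of sequences of period at most $r+1$ that contain a window of $f$. Since $p-r\ge|v_1|\ge2\ell+1$, we also have

$$p-r\ge q+r+1. \tag{6}$$

Suppose first that $f,g\in\mathrm{Im}(v_{m+1})$ are substrings of a sequence $X$ of period $k\le\max(q,r)+1$. If $k\le q+1$, then $f$ and $g$ have the same set of windows by (4). If $k\le r+1$, then all their windows have the same normalized response by the induction hypothesis. Either way $\Lambda(f)=\Lambda(g)$, and so $K_{m+1}(f,g)=1$ by Lemma A.1.

For the converse, by Lemma A.1 we may suppose that $f\neq g$ and $\Lambda(f)=\Lambda(g)=\Lambda$. Since $p>q$, the first and last windows cover the whole string, so $f_0\ne g_0$ or $f_q\neq g_q$. The right-hand side of (5) commutes with reversal of strings, and the desired conclusion is unchanged by reversal. We may therefore assume that $f_q\ne g_q$.

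**Step 1.** *Every $u\in\Lambda$ has a successor in $\Lambda$.* If $u$ occurs in some $X\in\mathcal X(f)\cup\mathcal X(g)$, move one place to the right in $X$. Otherwise (5) shows that $u$ is a window of both $f$ and $g$. It cannot equal both $f_q$ and $g_q$, so in one of the two strings it is followed by another window.

**Step 2.** *The successor is unique.* Let $s=p-r$. Each $X\in\mathcal X(f)$ contains a window of $f$, so $F_s(X)\subseteq F_s(f)$ by (4). Hence $F_s(\Lambda)=F_s(f)$ by (5). Since $f$ has length $p+q$, inequality (6) gives

$$|F_s(\Lambda)|\le q+r+1\le s .$$

By Lemma A.2, each $u\in\Lambda$ has a unique successor $\varphi(u)$ in $\Lambda$.

**Step 3.** *The set $\Lambda$ is a cycle of length at most $\max(q,r)+1$.* By uniqueness, $f_i=\varphi^i(f_0)$ and $g_i=\varphi^i(g_0)$ for $0\le i\le q$. In particular, $f_0\ne g_0$. Likewise $\varphi$ moves one place to the right along each $X\in\mathcal X(f)$, so the forward orbit of any member of $F_p(X)$ is $F_p(X)$.

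It follows from (5) that the forward orbit of $f_0$ is all of $\Lambda$, and the same holds for $g_0$. The distinct points $f_0$ and $g_0$ can thus be reached from each other, so $f_0$ lies on a cycle of $\varphi$, and this cycle is $\Lambda$. If there is some $X\in\mathcal X(f)$, then the orbit $F_p(X)$ is the whole cycle, and $|\Lambda|\le r+1$. Otherwise $\Lambda=F_p(f)$, and $|\Lambda|\le q+1$.

Finally, for $i\in\mathbb Z$ let $Y(i)$ be the first letter of $\varphi^i(f_0)$. Then $Y$ has period $|\Lambda|\le\ell_{m+1}+1$, and $\varphi^i(f_0)=Y(i)\cdots Y(i+p-1)$. The windows of $f$ are consecutive points of the cycle, as are those of $g$, so both strings are substrings of $Y$. This proves the claim at layer $m+1$. □

## B Appendix: Range Compression

*Proof of Theorem 4.1.* Write $\delta=\delta(K_m)$. If $\delta=0$, then (2) follows from nonnegativity, so assume that $\delta>0$.

Every input $\langle\Phi(N_m(f\circ h)),\tau\rangle$ to the pooling function is a convex combination of values of $K_m$, and thus lies in $[\delta,1]$. Concavity and $\zeta(0)\ge0$ give $\zeta(\delta)\ge\delta\zeta(1)$. Hence every coordinate of every response at layer $m+1$ lies in $[\delta B,B]$, where $B=C_{|H_m|}\zeta(1)>0$.

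For $x=N_{m+1}(f)$ and $y=N_{m+1}(g)$, the vectors $x-\delta y$ and $y-\delta x$ therefore have nonnegative coordinates, and

$$\begin{aligned}
0\le\langle x-\delta y,\;y-\delta x\rangle&=(1+\delta^2)\langle x,y\rangle-\delta\big(\|x\|^2+\|y\|^2\big)\\
&\le(1+\delta^2)\langle x,y\rangle-2\delta\,\|x\|\,\|y\| .
\end{aligned}$$

Thus $\langle\widehat x,\widehat y\rangle\ge2\delta/(1+\delta^2)$. Squaring the hypothesis $\|\Phi(x)-\Phi(y)\|\le\|\widehat x-\widehat y\|$ gives $K(x,y)\ge\langle\widehat x,\widehat y\rangle$, which proves (2).

From (2) we obtain

$$0\le 1-\delta(K_{m+1})\le\frac{(1-\delta)^2}{1+\delta^2}\le(1-\delta)^2 .$$

Iterating gives (3), and with it the convergence. □
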